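# Sharp Armijo Thresholds For The O(1/k) Convergence Of A Damped Dai-Yuan Method On Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Cheng and Li damp the Dai-Yuan conjugate gradient parameter by a term with weight $\mu$. We study their method with Wolfe steps on convex functions that have a Lipschitz gradient and a minimizer. It has a dimension-free $O(1/k)$ error bound in terms of the initial distance if and only if the Armijo constant is at least $\frac12+\frac12(1+\sqrt\mu)^{-2}$. If $\mu>0$ and the bound may use the radius of the initial level set, the exact threshold is $\frac12$. We also find the first threshold for a family of continuous hybrids with the Dai-Yuan method.

## 1 Introduction

Let $f:R^n\to R$ have gradient $g$. A conjugate gradient method minimizes $f$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k>1),\tag{1}$$

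where $g_k=g(x_k)$. The stepsize $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2}$$

Here $0<\rho<\sigma<1$ throughout, and $\rho$ is called the Armijo constant. Many choices of $\beta_k$ are surveyed in [7]. With $y_k=g_k-g_{k-1}$, the two that concern us are

$$\text{Dai-Yuan [3]: }\quad\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_k},\tag{3}$$

$$\text{Liu-Cheng-Li [10]: }\quad\beta_k^{LCL}=\frac{\|g_k\|^2}{\mu|d_{k-1}^Tg_k|+d_{k-1}^Ty_k}.\tag{4}$$

We allow every $\mu\ge0$, so that (3) is the case $\mu=0$.

In 2011, Liu, Cheng and Li [10] proved sufficient descent and $\liminf\|g_k\|=0$ for $\mu>1$. They stressed that their proof needs neither strong convexity nor a bounded level set. Their conclusion on convergence is the same as that of [3] for $\mu=0$, and it gives no rate.

More is known for other methods. Steepest descent with suitable inexact searches has convergent iterates on convex functions without bounded level sets [2]. Das Gupta, Freund, Sun and Taylor [5] bounded the error of the Fletcher-Reeves and Polak-Ribière-Polyak methods under strong convexity and exact line search. Karimi and Vavasis [9] obtained the optimal rate $O(1/k^2)$ on smooth convex functions by leaving the iteration (1) for accelerated gradient steps when progress is poor.

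These results do not say what the weight $\mu$ achieves in the setting stressed in [10]. We therefore ask when (4) has the usual guarantee of the gradient method on convex functions with $L$-Lipschitz gradient,

$$f(x_k)-f(x^*)\le\frac{CL\|x_1-x^*\|^2}{k}.\tag{5}$$

Here $x^*$ is a minimizer and $C$ may depend only on the parameters of the method. In this note we show that (5) holds for all dimensions, all such functions and all Wolfe steps if and only if

$$\rho\ \ge\ \rho^*(\mu):=\frac12+\frac1{2(1+\sqrt\mu)^2}.\tag{6}$$

Under (6) the iterates also converge. When (6) fails, the worst-case error is larger by a power of $k$, and in Hilbert space the iterates can tend to infinity. Since $\rho^*(0)=1$, no Wolfe parameters give (5) for the Dai-Yuan method, whereas for each $\mu>0$ some do. If $\|x_1-x^*\|$ is replaced by the radius of the level set, the threshold drops to $1/2$ for every $\mu>0$. We know of no earlier necessary and sufficient condition for (5) for a method of Dai-Yuan type.

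## 2 Algorithm and Convergence

We assume that $f$ is convex, that $g$ is $L$-Lipschitz on $R^n$, and that $f$ has a minimizer $x^*$. The algorithm is as follows.

Step 1. Choose $x_1$ and let $k=1$.

Step 2. Stop if $g_k=0$. Otherwise form $d_k$ from (1) and (4).

Step 3. Take any $\alpha_k$ satisfying (2), form $x_{k+1}$, increase $k$ by one and return to Step 2.

A sequence obtained in this way is called a *run*. We write $f_k=f(x_k)-f(x^*)$, and in the lemmas and proofs we translate $x^*$ to the origin. Convexity then gives $g_k^Tx_k\ge f_k$.

For later use, Lemmas 1 to 3 are stated for any $\beta_k=b_k\beta_k^{DY}$ with $0<b_k\le1$. Following [3], we normalize the directions, and put

$$p_k=\frac{d_k}{|g_k^Td_k|},\qquad r_k=g_k^Tp_{k-1},\qquad\theta_k=\frac{b_k}{1+(1-b_k)r_k}.$$

LEMMA 1. We have $g_k^Tp_k=-1$ and $p_1=-g_1/\|g_1\|^2$. For $k>1$ we have $r_k\ge-\sigma$, $0<\theta_k\le1$, $1+\theta_kr_k>0$, and

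$$p_k=\theta_kp_{k-1}-(1+\theta_kr_k)\frac{g_k}{\|g_k\|^2},\tag{7}$$

$$1-\theta_kr_k^2=(1+\theta_kr_k)(1-b_kr_k).\tag{8}$$

PROOF. The case $k=1$ is clear. If $d_{k-1}$ is a descent direction, then (2) gives $r_k\ge-\sigma$, and

$$d_k=-g_k+\frac{b_k\|g_k\|^2}{1+r_k}p_{k-1},\qquad -g_k^Td_k=\frac{1+(1-b_k)r_k}{1+r_k}\|g_k\|^2>0.$$

The remaining claims follow from

$$1+\theta_kr_k=\frac{1+r_k}{1+(1-b_k)r_k},\qquad 1-\theta_k=(1-b_k)(1+\theta_kr_k).\qquad∎$$

For the choice (4) we find

$$b_k=\frac{1+r_k}{1+r_k+\mu|r_k|},\qquad\theta_k=\frac1{1+\mu|r_k|}.$$

Let $a_k=\alpha_k|g_k^Td_k|$. By (2) and convexity,

$$x_{k+1}=x_k+a_kp_k,\qquad\rho a_k\le f_k-f_{k+1}\le a_k.\tag{9}$$

LEMMA 2. If $f_k\|p_k\|\le B$ for all $k$, then $f_k\le\dfrac{LB^2}{\rho(1-\sigma)k}$.

PROOF. By (2), $1-\sigma\le(g_{k+1}-g_k)^Tp_k\le La_k\|p_k\|^2$. Hence $f_k-f_{k+1}\ge cf_k^2$ with $c=\rho(1-\sigma)/(LB^2)$. This gives $1/f_1\ge c$, and $1/f_{k+1}-1/f_k\ge c$ as long as $f_{k+1}>0$. ∎

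In the linear conjugate gradient method the distance to the solution decreases [8]. Here we follow a whole segment of the search ray instead of a single point. For $\tau>0$ let

$$M_k(\tau)=\max_{0\le t\le\tau f_k}\|x_k+tp_k\|^2,\qquad P_k=f_k^2\|p_k\|^2,\qquad H_k=\frac{f_k^2}{\|g_k\|^2}.$$

When $\tau=1/\rho$, the segment contains every point that the line search could accept. Its far end resembles the auxiliary point in the analysis of the heavy-ball method [6]. Note that $H_k\le\|x_k\|^2$, and that $P_k$ and $H_k$ do not depend on the choice of minimizer.

LEMMA 3. (i) If $\tau\le2$, then $M_1(\tau)=\|x_1\|^2$.

(ii) If $1-b_{k+1}r_{k+1}\le2\rho$, then $M_{k+1}(1/\rho)\le M_k(1/\rho)$.

(iii) Let $\rho\ge1/2$ and $\mu>0$, and suppose that $r_{k+1}\ge0$ or $\beta_{k+1}\le\beta_{k+1}^{LCL}$. If $P_{k+1}\ge(1+1/\mu)H_{k+1}$, then

$$M_{k+1}(2)\le M_k(2)-\frac{2(2-1/\rho)}{1+\mu}\cdot\frac{f_k-f_{k+1}}{f_{k+1}}\,P_{k+1}.$$

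PROOF. Part (i) follows from $\|x_1+tp_1\|^2\le\|x_1\|^2+t(t-2f_1)/\|g_1\|^2$.

Now let $\tau\ge1/\rho$ and $M=M_k(\tau)$. We omit the index $k+1$ from $g,b,r,\theta,H$, and put

$$F=f_{k+1},\qquad Z=\theta F^2\|p_k\|^2,\qquad e=\tau(f_k-F)-a_k.$$

By (9), $e\ge(\tau-1/\rho)(f_k-F)\ge0$. Comparing a quadratic with its chord, we get

$$\|x_k+tp_k\|^2\le M-t(\tau f_k-t)\|p_k\|^2\qquad(0\le t\le\tau f_k).$$

For $t=a_k$ we have $\tau f_k-t\ge\tau F$, so

$$\|x_{k+1}\|^2\le M-\tau a_kZ/F.\tag{10}$$

For $t=a_k+\theta\tau F$ we have $\tau f_k-t=e+(1-\theta)\tau F$. Thus $w=x_{k+1}+\theta\tau Fp_k$ satisfies

$$\|w\|^2\le M-\tau eZ/F-\tau^2(1-\theta)Z,\qquad g^Tw\ge(1+\theta\tau r)F.$$

By (7), $x_{k+1}+\tau Fp_{k+1}=w-\tau F(1+\theta r)g/\|g\|^2$. Expanding the square gives

$$\|x_{k+1}+\tau Fp_{k+1}\|^2\le M-\frac{\tau eZ}F-\tau^2(1-\theta)Z+\tau(1+\theta r)\big[\tau(1-\theta r)-2\big]H.\tag{11}$$

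The number $M_{k+1}(\tau)$ is the larger of the left sides of (10) and (11).

For (ii), the Cauchy-Schwarz inequality gives $Z\ge\theta r^2H$. By (8), the right side of (11) is then at most

$$M+\tau\big[\tau(1-\theta r^2)-2(1+\theta r)\big]H=M+\tau(1+\theta r)\big[\tau(1-br)-2\big]H.$$

For $\tau=1/\rho$ this does not exceed $M$.

For (iii), take $\tau=2$. The last term of (11) is $-4\theta r(1+\theta r)H$, and it is at most $4(1-\theta)H/\mu$. This is clear if $r\ge0$. If $r<0$, it follows from $1/\theta=(1+r)/b-r\ge1+\mu|r|$. Next, (7) gives

$$P_{k+1}=\theta Z+(1-\theta^2r^2)H\le Z+H,$$

so that $Z\ge P_{k+1}/(1+\mu)\ge H/\mu$. Hence the last two terms of (11) have a nonpositive sum. Since both $a_k$ and $e$ are at least $(2-1/\rho)(f_k-F)$, the claim follows from (10) and (11). ∎

THEOREM 1 (Arbitrary level sets). If $\mu>0$ and $\rho\ge\rho^*(\mu)$, then every run satisfies

$$\|x_k-x^*\|\le\|x_1-x^*\|,\qquad f(x_k)-f(x^*)\le\frac{4\rho L\|x_1-x^*\|^2}{(1-\sigma)k}.\tag{12}$$

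Moreover, the run stops at a minimizer or converges to one.

PROOF. If $r_k=-t<0$, the Cauchy-Schwarz inequality gives

$$-b_kr_k=\Big(\frac1t+\frac\mu{1-t}\Big)^{-1}\le\frac1{(1+\sqrt\mu)^2}.\tag{13}$$

So $1-b_kr_k\le2\rho$ whatever the sign of $r_k$. By Lemma 3(i) and (ii), $M_k(1/\rho)$ is nonincreasing and starts at $\|x_1\|^2$. Therefore $\|x_k\|\le\|x_1\|$ and $f_k\|p_k\|\le2\rho\|x_1\|$. Lemma 2 yields (12).

Suppose that the run is infinite. It is bounded and $f_k\to0$, so its distance to the set of minimizers tends to zero. Hence $H_k\to0$. If $\liminf P_k>0$, then Lemma 3(iii) applies for all large $k$. Since $\rho>1/2$ and

$$\sum_k\frac{f_k-f_{k+1}}{f_{k+1}}\ge\sum_k\log\frac{f_k}{f_{k+1}}=\infty,$$

this forces $M_k(2)\to-\infty$, which is impossible.

Thus along some subsequence $P_k\to0$ and $x_k$ tends to a minimizer. Take this minimizer as $x^*$. The nonincreasing sequence $M_k(1/\rho)$ then tends to zero, and so $x_k\to x^*$. ∎

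THEOREM 2 (Bounded level set). Let $\mu>0$ and $\rho\ge1/2$. If $\{x:f(x)\le f(x_1)\}$ lies in the ball of radius $D$ about $x^*$, then every run satisfies

$$f(x_k)-f(x^*)\le\frac{4(1+1/\mu)LD^2}{\rho(1-\sigma)k}.$$

PROOF. Let $B=D\sqrt{1+1/\mu}$, and recall that $H_k\le D^2$. If $P_{k+1}\ge B^2$, then $M_{k+1}(2)\le M_k(2)$ by Lemma 3(iii). Otherwise $\sqrt{M_{k+1}(2)}\le D+2B$. By Lemma 3(i) and induction, $\sqrt{M_k(2)}\le D+2B$ for all $k$. Hence

$$2f_k\|p_k\|\le\sqrt{M_k(2)}+\|x_k\|\le4B,$$

and Lemma 2 applies. ∎

## 3 Hybrid Algorithms

The hybrid rule (11) of [10] selects $\beta_k^{DY}$ when $|\beta_k^{DY}|\le\beta_k^{LCL}$ and $g_k^Td_{k-1}<0$. For $\mu>0$ the second inequality implies $0<\beta_k^{LCL}<\beta_k^{DY}$. As printed, that rule therefore coincides with (4).

To include rules that do switch, we consider multiples of $\beta_k^{DY}$, as in [4], of the form

$$\beta_k=b(r_k)\beta_k^{DY},\qquad b:[-\sigma,\infty)\to(0,1]\ \text{ continuous}.\tag{14}$$

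We use (14) in Step 2, and set

$$\omega=\max_{0\le t\le\sigma}t\,b(-t),\qquad\theta(r)=\frac{b(r)}{1+(1-b(r))r}.$$

THEOREM 3. If $2\rho\ge1+\omega$, then every run of (14) satisfies (12). For the choice (4) with $\mu\ge0$, the condition $2\rho\ge1+\omega$ is equivalent to (6).

PROOF. The condition gives $1-b_kr_k\le2\rho$ and $\rho\ge1/2$, which is all that the proof of (12) used.

For (4), put $t_0=1/(1+\sqrt\mu)$. By (13), $\omega\le t_0^2$. If $\sigma\ge t_0$, then $\omega=t_0^2$, because (13) is an equality at $t=t_0$. If $\sigma<t_0$, then $\mu\sigma^2<(1-\sigma)^2$, and so

$$\omega\ge\Big(\frac1\sigma+\frac\mu{1-\sigma}\Big)^{-1}>\sigma^2.$$

In this case $2\rho<1+\sigma^2<1+\omega\le1+t_0^2$, and both conditions fail. ∎

Theorem 4 below shows that $2\rho\ge1+\omega$ is also necessary for (5). Thus only the damping after a step that falls short of the line minimum matters.

If we use $\beta_k^{DY}$ when $g_k^Td_{k-1}\ge0$ and $\beta_k^{LCL}$ otherwise, Theorems 1 and 2 hold with the same proofs. With the opposite assignment $\omega=\sigma$, and (5) fails for all $\rho<\sigma$. For a given $\rho>1/2$, the largest rule (14) that satisfies (5) has $b(r)=1$ for $r\ge1-2\rho$ and $b(r)=(2\rho-1)/|r|$ otherwise.

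## 4 Counterexamples

In this section we show that both thresholds are exact. We fix $\rho$, $\sigma$ and a rule (14). The examples are built from prescribed data by the following theorem of Azagra and Mudarra [1, Theorem 1.3]. For finite data see also Taylor, Hendrickx and Glineur [12].

LEMMA 4 (see [1]). Let $(x_k,g_k,f_k)$ be a family of triples, with $x_k,g_k$ in a real Hilbert space and $f_k$ real. There is a convex function with $L$-Lipschitz gradient that has value $f_k$ and gradient $g_k$ at each $x_k$ if and only if

$$\Delta_{kl}:=f_k-f_l-g_l^T(x_k-x_l)\ge\frac{\|g_k-g_l\|^2}{2L}\quad\text{for all }k,l.\tag{15}$$

We call the numbers $\Delta_{kl}$ *gaps*. We always include the triple $(0,0,0)$ with index $0$, so that the origin is a minimizer with value zero.

A *path* is a sequence of triples with $g_k\ne0$ and $f_k>0$ for $k\ge1$, together with vectors $p_k$ and numbers $a_k>0$, such that:

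- $p_1=-g_1/\|g_1\|^2$;
- $r_k=g_k^Tp_{k-1}\in[-\sigma,\sigma]$ and (7) holds with $\theta_k=\theta(r_k)$, for $k>1$;
- $x_{k+1}=x_k+a_kp_k$ and $f_k-f_{k+1}\ge\rho a_k$.

By Lemmas 1 and 4, a path satisfying (15) is a run or the beginning of one. Its steps even satisfy the strong Wolfe conditions.

For $K,\Lambda\ge1$, call a finite path in $R^2$ *$(K,\Lambda)$-regular* if $x_1=(1,0)$, if all $\|x_k\|$, $\|g_k\|$ and $f_k$ are at most $K$, and if for $k,l\ne1$

$$\Delta_{kl}\ge\frac{\|g_k-g_l\|^2}{K\Lambda},\qquad\Delta_{1k}\ge\frac1{K\Lambda},\qquad\Delta_{k1}\ge\frac{\|x_k-x_1\|}K+\frac1{K\Lambda}.$$

Such data satisfy (15) with $L=C(K)\Lambda$. This remains true if $g_1$ is moved by at most $1/K$, even out of the plane. The bound on $\Delta_{01}$ also gives $g_1^Tx_1\ge1/K$.

Our first path ends with a step that takes it farther from the origin than it started.

LEMMA 5. Let $2\rho<1+\omega$. There are a $(K,1)$-regular path of some length $m$, for some $K$, and a point $w=x_m+ap_m$ with $0<\rho a<f_m$, such that:

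(i) $\|w\|>1$ and $p_m^Tw>0$;

(ii) the first coordinates of $x_1,\dots,x_m,w$ lie in $(0,1]$;

(iii) for some $\delta>0$, we have $f_k+g_k^T(uw-x_k)\le-\delta$ whenever $1\le k\le m$ and $-\delta\le u\le1$.

PROOF. Choose $t\in(0,\sigma)$ with $1+tb(-t)>2\rho$, and let $\theta=\theta(-t)$. Define $c_1=1$ and $c_k=\theta t^2c_{k-1}+1-\theta t$. By (8),

$$\lim c_k=\frac{1-\theta t}{1-\theta t^2}=\frac1{1+tb(-t)}<\frac1{2\rho}.$$

Fix $m$, $a$ and $v$ with $\max\{1,2c_m\}<a<1/\rho$ and $\rho a<v<1$.

For large $\eta$, put $\eta_k=\eta t^{k-1}$ and $g_k=(1,\eta_k)$, $1\le k\le m$. Since $g_k^Tp_k=-1$, the directions have the form $p_k=-(\pi_k,(1-\pi_k)/\eta_k)$, where

$$\pi_1=\frac1{1+\eta^2},\qquad r_k=-t-(1-t)\pi_{k-1},\qquad\pi_k=\theta_k\pi_{k-1}+\frac{1+\theta_kr_k}{1+\eta_k^2}.$$

By induction, $r_k\to-t$ and $\eta_k^2\pi_k\to c_k$ as $\eta\to\infty$. Consequently

$$\|(1,0)+ap_m\|^2=1+\frac{a(a-2c_m)+o(1)}{\eta_m^2}.$$

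Fix $\eta$ so large that this exceeds $1$, that $-\sigma\le r_k\le-t$, and that $0<a\pi_k<1$.

For $h>0$, consider the quadratic

$$F(\xi,\zeta)=v-1+\xi+\eta\zeta+\frac{\zeta^2}{2h}.$$

Start at $x_1=(1,0)$, take $a_k=h\eta_k(\eta_k-\eta_{k+1})/(1-\pi_k)$ for $k<m$, and let $f_k=F(x_k)$. Then $\nabla F(x_k)=g_k$, and

$$f_k-f_{k+1}=\frac{1-r_{k+1}}2a_k\ge\frac{1+t}2a_k>\rho a_k.$$

Also $\Delta_{kl}=h(\eta_k-\eta_l)^2/2>0$ for distinct $k,l\ge1$.

As $h\to0$, we have $x_k\to(1,0)$, $\Delta_{k0}=f_k\to v$ and $\Delta_{0k}\to1-v$. For small $h$, all gaps between distinct indices are therefore positive, and the finite path is regular. Moreover $\rho a<f_m$, (ii) holds, and $\|w\|>\max\{1,\|x_m\|\}$, which gives (i).

The expression in (iii) is affine in $u$. At $u=0$ it tends to $v-1<0$. At $u=1$ it tends to $v+ag_k^Tp_m\le v-a<0$, because $\eta_k\ge\eta_m$. This gives (iii) for small $h$ and $\delta$. ∎

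The next lemma supplies a first step for a path whose later steps are known.

LEMMA 6. Suppose that a vector $p_1\ne0$ and data for $2\le k\le N$ satisfy the path relations that do not involve the first triple. Suppose also that, for $k,l\neq1$,

$$\Delta_{kl}\ge0,\qquad\|x_k\|\le K,\qquad f_k\le K,\qquad\|g_k\|\,\|p_1\|\le s<1.$$

Fix $\kappa\in(\max\{\rho,s\},1)$. If $a_1$ exceeds a bound depending only on $K,s,\kappa,\|p_1\|$, then

$$x_1=x_2-a_1p_1,\qquad g_1=-p_1/\|p_1\|^2,\qquad f_1=f_2+\kappa a_1$$

complete a path with $\Delta_{1k}\ge1$ and $\Delta_{k1}\ge1$ for $k\ne1$.

PROOF. The path relations are clear. Further,

$$\Delta_{1k}=\Delta_{2k}+(\kappa+g_k^Tp_1)a_1\ge(\kappa-s)a_1,\qquad\Delta_{k1}\ge(1-\kappa)a_1-K-\frac{2K}{\|p_1\|}.\qquad∎$$

We now construct slow paths. The spirals used here and in Theorem 5 are modelled on Powell's observation [11] that the Fletcher-Reeves method can circle a minimizer with short steps.

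LEMMA 7. For each $\delta>0$ there is $K$ with the following property. For every $N\ge2$ there is a $(K,\Lambda)$-regular path of length $N$ with $\Lambda\in\{\sqrt N,N\}$ and $f_N\ge\Lambda/(4N)$, whose points have first coordinates in $[-\delta,1]$.

PROOF. Put $\theta=\theta(-\sigma)$ and $s=(1+\sigma)/2$. In both cases below, $r_k=-\sigma$ for all $k>1$.

*Case 1: $\theta<1$.* Define $\eta>0$ by

$$\eta^2=\frac{(1-s)(1+\theta)}{s(1-\theta)},\qquad\text{so that}\qquad s(1-\theta)(1+\eta^2)=1-\theta\sigma.$$

Let

$$p_k=-\big(s,(-1)^k(1-s)/\eta\big)\quad(k\ge1),\qquad g_k=\big(1,(-1)^k\eta\big)\quad(k\ge2).$$

Substitution gives $r_k=-\sigma$ and (7). Since $\|p_1\|^2=s^2+s(1-s)\frac{1-\theta}{1+\theta}<s$, the first coordinate $\chi$ of $g_1=-p_1/\|p_1\|^2$ exceeds $1$.

Start at $(1,0)$ and take $a_k=a=1/(4N)$. The first coordinate of $x_k$ is $\xi_k=1-(k-1)as\in[3/4,1]$. Fix $0<\kappa<\min\{1-s,2s(\chi-1)\}$, and let

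$$f_1=\tfrac12+\kappa a,\qquad f_k=\xi_k-\tfrac12\quad(k\ge2).$$

This is a path, since $s>\rho$.

The gaps $\Delta_{0k}$ and $\Delta_{k0}$ are at least $1/4$ for $k\ge1$. For $k,l\ge2$, either $g_k=g_l$ and $\Delta_{kl}=0$, or $\Delta_{kl}=a(1-s)$. Finally, for $k\ge2$,

$$\Delta_{1k}\ge\kappa a,\qquad\Delta_{21}=(1-s-\kappa)a,\qquad\Delta_{31}=(2s(\chi-1)-\kappa)a,$$

$$\Delta_{k+2,1}=\Delta_{k1}+2s(\chi-1)a.$$

Thus $\Delta_{k1}$ is at least a fixed positive multiple of $(k-1)a$, while $\|x_k-x_1\|\le(k-1)a\|p_1\|$. The path is regular with $\Lambda=N$, and $f_N\ge1/4$.

*Case 2: $\theta=1$.* Identify $R^2$ with the complex plane. For $k\ge2$ define $t_k>0$ and unit vectors $g_k$ by

$$t_k^2=s^2-\sigma^2+(k-2)(1-\sigma^2),\qquad g_2=1,\qquad(\sigma+it_{k+1})g_{k+1}=(1+it_k)g_k.$$

Put $p_{k-1}=-(\sigma+it_k)g_k$ and $x_k=g_k/t_k$. Then $r_k=-\sigma$ and $p_k-p_{k-1}=-(1-\sigma)g_k$, which is (7). Also

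$$x_{k+1}-x_k=a_kp_k,\qquad a_k=\frac{1/t_k-\sigma/t_{k+1}}{\|p_k\|^2}>0.$$

Let $F(x)=t_N\|x\|^2/2$ for $\|x\|\le1/t_N$, and $F(x)=\|x\|-1/(2t_N)$ otherwise. This function is convex, its gradient is $t_N$-Lipschitz, and $\nabla F(x_k)=g_k$ for $2\le k\le N$. With $f_k=F(x_k)$, convexity gives $f_k-f_{k+1}\ge\sigma a_k$. Since $t_N\le\sqrt N$, we have $f_N\ge1/(2\sqrt N)$.

As $\|p_1\|=s<1$, Lemma 6 applies. Choose $a_1$, independently of $N$, so large that also $\|x_k\|\le\min\{\delta,1\}\|x_1\|$ for $k\ge2$. Rotate and dilate the plane to make $x_1=(1,0)$, scaling the gradients inversely. The resulting path is regular with $\Lambda=\sqrt N$. ∎

Lemma 7 already shows that the order $1/k$ in (12) cannot be improved, even in the plane.

THEOREM 4 (Sharpness of Theorems 1 and 3). Let $2\rho<1+\omega$, which for the choice (4) means $\rho<\rho^*(\mu)$. There are $L,c,\varepsilon>0$ with the following properties.

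(i) For each $N\ge2$ there are a dimension $n=O(\log N)$, a convex function on $R^n$ with $L$-Lipschitz gradient and a minimizer $x^*$, and a run such that

$$\|x_1-x^*\|=1,\qquad f(x_N)-f(x^*)\ge cN^{-1+\varepsilon}.$$

(ii) On $\ell^2$ there are a convex function with $L$-Lipschitz gradient and a minimizer, and a run with $\|x_k\|\to\infty$.

PROOF. We join $J\ge1$ copies of the path of Lemma 5, numbered $0,\dots,J-1$. We follow them by the path of Lemma 7, numbered $J$, with $\delta$ taken from Lemma 5(iii). These pieces are called blocks, and we use a common $K$ for them. All constants below are independent of $J$ and $N$.

*Placing the blocks.* Let $\lambda=\|w\|>1$, and let $e_0,\dots,e_{J+1}$ be orthonormal. Define unit vectors $u_j$ and linear isometries $U_j$ on $R^2$ by

$$u_0=e_0,\qquad U_j(\xi,\zeta)=\xi u_j+\zeta e_{j+1},\qquad u_{j+1}=U_jw/\lambda.$$

Let $\nu\in(0,1)$ be small. In block $j$, replace $(x_k,g_k,f_k,p_k,a_k)$ by

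$$\big(\lambda^jU_jx_k,\ (\nu/\lambda)^jU_jg_k,\ \nu^jf_k,\ (\lambda/\nu)^jU_jp_k,\ \nu^ja_k\big).$$

This preserves the path relations within the block. For $j<J$, the additional step $\nu^ja$ ends at $\lambda^{j+1}u_{j+1}$, the first point of the next block. It gives sufficient decrease once $\nu K\le f_m-\rho a$.

*Joining the directions.* We adjust the first gradient of each block $j\ge1$ so that (7) holds there. After division by $(\lambda/\nu)^j$, the incoming direction is $q=(\nu/\lambda)U_{j-1}p_m$. The required outgoing direction is $p=U_jp_1$, where $p_1$ is the first direction of block $j$.

We have $q^Te_{j+1}=0$, and $q^Tu_j>0$ by Lemma 5(i). Since $p_1$ has a negative first coordinate, $W=-q^Tp$ is positive. Both $W$ and $\|q\|$ are $O(\nu)$, and $1/K\le\|p\|\le K$. For small $\nu$, the intermediate value theorem gives $r\in(0,\sigma)$ with

$$r=\frac{\theta(r)\|q\|^2+W}{\|p\|^2+\theta(r)W}.$$

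Put

$$\tilde g=\frac{\theta(r)q-p}{\|p\|^2+\theta(r)W}.$$

Then $\tilde g^Tq=r$, $\tilde g^Tp=-1$, and $p-\theta(r)q$ is parallel to $\tilde g$. These three facts give (7). We use $(\nu/\lambda)^j\tilde g$ as the first gradient of block $j$. Note that $\tilde g=U_jg_1+O(\nu)$. The blocks now form a single path.

*Checking (15).* For small $\nu$, regularity shows that block $j$ together with the origin satisfies (15). The constant is $C(K)(\nu/\lambda^2)^j$ if $j<J$, and $C(K)\Lambda(\nu/\lambda^2)^J$ if $j=J$.

Now take a triple $(x,g,\varphi)$ in block $j$ and a triple $(x',g',\varphi')$ in block $j'>j$. The vectors $x$ and $g$ lie in the span of $e_0,\dots,e_{j+1}$. The projection of $x'$ on this span is

$$\xi\,w_1^{\,j'-j-1}\lambda^jU_jw,$$

where $w_1\in(0,1]$ is the first coordinate of $w$, and $\xi\in[-\delta,1]$ is the first coordinate of the planar point corresponding to $x'$. Lemma 5(iii) therefore gives

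$$\varphi'-\varphi-g^T(x'-x)\ge(\delta-O(\nu))\nu^j.$$

In the other direction, $\varphi'$ and $\|g'\|\,\|x-x'\|$ are $O(\nu^{j'})$. Hence, with $f_m$ from Lemma 5,

$$\varphi-\varphi'-g'^T(x-x')\ge(f_m-O(\nu))\nu^j.$$

Since $\|g-g'\|^2=O(\nu^{2j})$, we can fix $\nu$ so small that all such pairs satisfy (15) with one constant.

*Conclusion.* Let $J$ be the least positive integer with $(\lambda^2/\nu)^J\ge\Lambda$. Then (15) holds with a fixed $L$, in dimension $J+2=O(\log N)$. Put $\varepsilon=\log\lambda/\log(\lambda^2/\nu)$. The choice of $J$ gives

$$\nu^J\Lambda\ge\nu\lambda^{2J-2},\qquad\lambda^{2J}\ge\Lambda^{2\varepsilon}\ge N^\varepsilon.$$

The path has more than $N$ points, its values decrease, and its last value is at least $\nu^J\Lambda/(4N)$. This proves (i) with $c=\nu/(4\lambda^2)$.

For (ii), use infinitely many copies of the path of Lemma 5 and no final block. The same estimates give (15), and the points of block $j$ have norm at least a fixed positive multiple of $\lambda^j$. ∎

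THEOREM 5 (Sharpness of Theorem 2). Let $\rho<1/2$ and $b(0)=1$; the latter holds for (4) with any $\mu\ge0$. There are $c,\varepsilon,D>0$ with the following property. For each $N\ge3$ there are $L>0$, a convex function on $R^2$ with $L$-Lipschitz gradient and a minimizer $x^*$, and a run whose initial level set lies within distance $D$ of $x^*$, such that

$$f(x_N)-f(x^*)\ge cLD^2N^{-1+\varepsilon}.$$

PROOF. We use $r_k=0$, so that $\theta_k=1$. Let $0<\varepsilon\le1/4$ be small. Until $\varepsilon$ is fixed, the constants in $O(\cdot)$, $\asymp$ and $\gtrsim$ are absolute.

Put $T_k=(k-3/4)^{1+\varepsilon}$ for $k\ge1$. For $k\ge2$ put

$$G_k=(T_k-T_{k-1})^{-1/2},\qquad R_k=T_{k-1}^{\varepsilon-1/2},\qquad\psi_k=\arccos\sqrt{T_{k-1}/T_k}.$$

Then $\cos\psi_k\ge1/5$, and

$$\psi_k\asymp k^{-1/2},\qquad\log\frac{R_k}{R_{k+1}}\asymp\frac1k,\qquad\log\frac{G_k}{G_{k+1}}\asymp\frac\varepsilon k.\tag{16}$$

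The last estimate follows from $T_k-T_{k-1}=(1+\varepsilon)\int_{k-7/4}^{k-3/4}u^\varepsilon du$.

*The path.* In the complex plane let $n_2=1$ and $n_{k+1}=e^{i\psi_k}n_k$. For $k\ge2$ define

$$g_k=G_kn_k,\qquad p_{k-1}=i\sqrt{T_{k-1}}\,n_k,\qquad x_k=(R_k+ih_k)n_k,$$

where $h_k=(R_{k+1}-R_k\cos\psi_k)/\sin\psi_k$. Then $r_k=0$ and $p_k-p_{k-1}=-n_k/G_k$, which is (7).

Since $R_{k+1}=R_k(\cos\psi_k)^{1-2\varepsilon}$, we have $h_k=O(\varepsilon R_k/\sqrt k)$. Both $x_k$ and $x_{k+1}$ have component $R_{k+1}$ along $n_{k+1}$. Hence $x_{k+1}-x_k=a_kp_k$, with

$$a_k=\frac{h_{k+1}+R_k\sin\psi_k-h_k\cos\psi_k}{\sqrt{T_k}}=(1+O(\varepsilon))G_kR_k\sin^2\psi_k.$$

Let $\Phi(0)=0$, and let $\Phi'$ be the piecewise linear function through $(0,0),(R_N,G_N),\dots,(R_2,G_2)$ that is constant beyond $R_2$. By (16), $u\Phi''(u)/\Phi'(u)\asymp\varepsilon$ almost everywhere on $[R_N,R_2]$. For small $\varepsilon$, the ratio $G_k/R_k$ increases with $k$, and the convex function $F(x)=\Phi(\|x\|)$ has a $\Lambda$-Lipschitz gradient with $\Lambda=G_N/R_N$.

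Set $f_k=\Phi(R_k)$. For small $\varepsilon$ we have $a_k>0$ and

$$f_k-f_{k+1}\ge G_{k+1}(R_k-R_{k+1})=(1+O(\varepsilon))G_kR_k(1-\cos\psi_k)\ge\big(\tfrac12-O(\varepsilon)\big)a_k\ge\rho a_k.$$

*The gaps.* The triples $(R_kn_k,g_k,f_k)$ come from $F$. Denote their gaps by $\hat\Delta_{kl}$. Those involving the index $0$ equal $\Delta_{kl}$. For distinct $k,l\ge2$, let $\vartheta$ be the sum of the $\psi_j$ with $\min(k,l)\le j<\max(k,l)$. Then

$$\frac{\hat\Delta_{kl}}{G_l}=R_k(1-\cos\vartheta)+\int_{R_l}^{R_k}\Big(\frac{\Phi'(u)}{G_l}-1\Big)du,$$

and both terms on the right are nonnegative. We claim that

$$\hat\Delta_{kl}\gtrsim\varepsilon G_lR_k/k.\tag{17}$$

If $\vartheta\le\pi$, the first term suffices, since $\vartheta\gtrsim k^{-1/2}$.

If $\vartheta>\pi$, then (16) gives $|\sqrt k-\sqrt l|\gtrsim1$. Hence $|\log(R_k/R_l)|\ge2c_0/\sqrt k$ for an absolute $c_0\in(0,1)$. The points $u$ between $R_k$ and $R_l$ with $|\log(u/R_k)|\le c_0/\sqrt k$ fill an interval of length $\gtrsim R_k/\sqrt k$. On this interval $|\Phi'(u)/G_l-1|\gtrsim\varepsilon/\sqrt k$. So the integral gives (17).

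Using $\sin^2\vartheta\le2(1-\cos\vartheta)$ and then (17), we obtain

$$(\Delta_{kl}-\hat\Delta_{kl})^2=G_l^2h_k^2\sin^2\vartheta\le\frac{2G_lh_k^2}{R_k}\hat\Delta_{kl}=O(\varepsilon)\hat\Delta_{kl}^2.$$

Fix $\varepsilon$ so small that also $\Delta_{kl}\ge\hat\Delta_{kl}/2$. Then (15) holds for $k,l\ne1$ with constant $2\Lambda$.

*Conclusion.* Since $\|g_k\|\,\|p_1\|\le G_2\sqrt{T_1}\le1/2$, Lemma 6 supplies a first triple. All points, gradients and values are bounded by some $K$ independent of $N$, and $\Lambda\ge G_2/R_2$. Lemma 4 therefore gives a nonnegative convex interpolant whose gradient has Lipschitz constant $O(\Lambda)$.

Add $(\max\{\|x\|-K,0\})^2$ to this function. The data are unchanged, we still have $L=O(\Lambda)$, and the level set lies in the ball of radius $D=K+\sqrt K$. Finally,

$$f_N=\tfrac12\Lambda R_N^2\ge\tfrac12\Lambda N^{-(1+\varepsilon)(1-2\varepsilon)}\ge\tfrac12\Lambda N^{-1+\varepsilon}.\qquad∎$$

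The following table collects the results for the method (4) with $\mu>0$. Here $R=\|x_1-x^*\|$, and $D$ is the radius of the initial level set about $x^*$.

| Armijo constant | Bound $O(LR^2/k)$ | Bound $O(LD^2/k)$ |
|---|---|---|
| $\rho<1/2$ | fails | fails |
| $1/2\le\rho<\rho^*(\mu)$ | fails | holds |
| $\rho\ge\rho^*(\mu)$ | holds | holds |

The value $\rho=5/8$ is sufficient throughout the range $\mu>1$ of [10]. The experiments there use $\mu=1.1$, for which $\rho^*(\mu)\approx0.619$, and $\rho=0.2$, which lies in the first row. A constant $\rho>1/2$ rejects exact steps on quadratics, so (5) is obtained only by giving up those steps.

Our counterexamples concern the steps that (2) permits, and a particular line search routine may avoid them. The dimension in Theorem 4(i) grows like $\log N$. We have not determined whether, for $1/2\le\rho<\rho^*(\mu)$, the bound (5) holds with a constant that also depends on $n$.

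## References

[1] D. Azagra and C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl., 446(2017), 1167–1182; arXiv:1603.00241.

[2] R. Burachik, L. M. Graña Drummond, A. N. Iusem and B. F. Svaiter, Full convergence of the steepest descent method with inexact line searches, Optimization, 32(1995), 137–146.

[3] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim., 10(1999), 177–182.

[4] Y. H. Dai and Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, Ann. Oper. Res., 103(2001), 33–47.

[5] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[6] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, Global convergence of the heavy-ball method for convex optimization, Proc. European Control Conference, 2015, 310–315.

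[7] W. W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods, Pac. J. Optim., 2(2006), 35–58.

[8] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards, 49(1952), 409–436.

[9] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[10] H. Liu, S. S. Cheng and X. Li, A conjugate gradient method with sufficient descent and global convergence for unconstrained nonlinear optimization, Appl. Math. E-Notes, 11(2011), 139–147.

[11] M. J. D. Powell, Restart procedures for the conjugate gradient method, Math. Programming, 12(1977), 241–254.

[12] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program., 161(2017), 307–345.
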